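\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Sym}{Sym}

\title{Constraint Qualification and Continuity for Generic Parameter Families of Optimization Problems}
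\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a parameter family of optimization problems, constraint qualifications can fail in a way that no small perturbation removes. We show that in generic families, with any number of parameters, the validity of the KKT condition is a matter of continuity. The optimal value of a generic family is locally Lipschitz on every open set on which it is continuous. If there are no more constraints than variables, this happens exactly when all global minimizers satisfy the KKT condition. Likewise, Guignard's qualification (GCQ) holds throughout a generic family of constraints, with nonzero linearized cones, if and only if the feasible set varies continuously, and if and only if an explicit Morse index inequality holds. The proofs use no normal forms and also cover semidefinite constraints. Finally, for random linear families of $o(n)$ polynomial constraints on the $n$-sphere we find a sharp threshold at $n^2/4$ parameters. Below it, with high probability, GCQ holds at every feasible point for every parameter value, and above it GCQ fails somewhere. LICQ, MFCQ and ACQ already fail once the number of parameters is a large multiple of the number of constraints.
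\end{abstract}

\tableofcontents

\section{Introduction}

A parametric optimization problem consists in minimizing a function $f_u(x)$ of $n$ variables subject to $q$ inequalities $g_u(x)\le 0$ and $r$ equalities $h_u(x)=0$, where the data depend smoothly on $u\in\R^b$. We write $M_u$ for the feasible set and $v(u)$ for the optimal value. One would like the minimizers to satisfy the Karush--Kuhn--Tucker (KKT) condition for every $u$, and $v$ to be locally Lipschitz. Neither property is automatic, and both are usually derived from a constraint qualification (CQ). The four classical CQs are, in decreasing order of strength:

\begin{enumerate}
\item \textbf{Linear independence (LICQ).} The active gradients are independent. This is generic when there is no parameter \cite{SR}.
\item \textbf{Mangasarian--Fromovitz (MFCQ).} No nontrivial combination of the active gradients with admissible signs vanishes. This characterizes topological stability of compact feasible sets \cite{GJR}, and it is the standard hypothesis for Lipschitz continuity of $v$ \cite{GD}.
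\item \textbf{Abadie (ACQ).} The tangent cone of the feasible set equals the linearized cone.
\item \textbf{Guignard (GCQ).} These two cones have the same polar. This is exactly what the KKT condition requires \cite{GT}, but in general it says nothing about the effect of perturbations.
\end{enumerate}

Once parameters are present, genericity guarantees none of the four; see \cite{JHHZ} for this difficulty in bilevel optimization. What happens instead has been studied by classifying singularities. Jongen, Jonker and Twilt \cite{JJT} treated one parameter, and Davydov and Zakalyukin \cite{DZ} classified singularities of optimal values for few parameters. Hamada, Hayano and Teramoto \cite{HHT1} classified the constraint germs of generic families with $b\le4$ and $n\gg q,r$. In \cite{HHT2} they decided the four CQs for each normal form, and found that GCQ often holds when the other three fail.

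The aim of this work is to determine what GCQ means for a generic family, and how far the gap found in \cite{HHT2} extends when the number of parameters grows. We obtain three results, stated here for nonempty, locally uniformly compact feasible sets.

First, \emph{the optimal value of a generic family either jumps or is Lipschitz} (Theorem~\ref{thm:value}). For arbitrary $n,q,r,b$, continuity of $v$ on an open set is equivalent to local Lipschitz continuity there, and to exactness of the distance penalty. If $q+r\le n$, it is also equivalent to the KKT condition at all global minimizers. The theorem holds for constraints $F_u(x)\in K$ with any closed semialgebraic set $K$, which includes conic, complementarity and rank constraints.

Second, \emph{in a generic family GCQ is a stability property} (Theorem~\ref{thm:GCQ}). For $r<n$ and arbitrary $q,b$, it holds at all feasible points, with nonzero linearized cones, if and only if $M_u$ is continuous in $u$. Equivalent conditions are that no $M_u$ has an isolated point, and that $v$ is locally Lipschitz for every smooth objective. So is the inequality
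\[
\text{Morse index of each nonzero abnormal multiplier}\ \ge\ \text{corank of the active constraints}.
\]
In the same sense, ACQ is equivalent to a linear error bound (Theorem~\ref{thm:ACQ}).

Third, \emph{in high dimension the gap is very wide} (Theorem~\ref{thm:random}). With high probability, a random linear family of $q+r=o(n)$ polynomial constraints satisfies GCQ everywhere if $b\le(1/4-\eps)n^2$, and does not if $b\ge(1/4+\eps)n^2$. The three stronger CQs fail as soon as $b/(q+r)$ is large.

The sufficiency of index conditions has important precedents. For equality constraints, the inequality above is Agrachev's criterion for openness of a mapping \cite[Theorem~20.3]{AS}. Agrachev and Lee \cite[Lemma~5.9, Theorem~5.5]{AL} gave its square-root form, and used it to prove Lipschitz continuity of optimal control costs when all the indices are infinite. Arutyunov \cite{Ar} developed necessary conditions with index bounds, allowing inequalities, by a penalty method. The sufficient condition in our theorem on ACQ is taken from \cite{GK}. Relations between exact penalties and calmness under right-hand side perturbations are classical \cite{Bu}. The number $n^2/4$ is, asymptotically, the statistical dimension of the semidefinite cone \cite{ALMT}, and we reach it through Gordon's inequality \cite{Go}. To our knowledge, the generic converses and the threshold for GCQ are new. The converses rest on one observation (Lemma~\ref{lem:key}): an infeasible minimizer of a penalty function can be turned, by an explicit small perturbation, into a point where a component of the feasible set is born.

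The results have the following uses.
\begin{itemize}
\item \textbf{Recognition of GCQ.} On an open region of a generic family, GCQ is decided by second derivatives, without computing tangent cones or identifying singularity classes.
\item \textbf{The weakest stable CQ.} With at most $n$ active constraints, every CQ that survives $C^2$-small perturbations implies the index inequality, which is itself such a CQ (Corollary~\ref{cor:stable}).
\item \textbf{Sensitivity without MFCQ.} For generic data, Lipschitz optimal values and a locally uniform penalty parameter need no assumption beyond the absence of jumps.
\end{itemize}

There are three limitations. The equivalences concern open sets, and they are false at individual points. Genericity refers to perturbations of all the data, so a family with special structure may be exceptional. The threshold is proved for one Gaussian model.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:birth} introduces birth points and the index condition. Sections~\ref{sec:generic} and \ref{sec:random} treat generic and random families, and the appendix contains examples.

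\section{Preliminaries: families, cones, and transversality}\label{sec:prelim}

Let $N$ be a compact smooth manifold of dimension $n\ge1$, possibly with boundary, embedded in a Euclidean space. A large ball in $\R^n$ is the basic example. Let $U\subset\R^b$ be open, and let $K\subset\R^p$ be a nonempty closed semialgebraic set. The \emph{standard case} is $K=\R_{\le0}^q\times\{0\}$, with $p=q+r$.

\begin{definition}[Families]
For smooth maps $F\colon N\times U\to\R^p$ and $f\colon N\times U\to\R$, put $F_u=F(\cdot,u)$, $f_u=f(\cdot,u)$ and
\[
M_u=F_u^{-1}(K),\qquad \rho_u(x)=\dist(F_u(x),K),\qquad v(u)=\min_{M_u}f_u\in\R\cup\{\infty\}.
\]
An open set $V\subset U$ is \emph{admissible} if $\emptyset\ne M_u\subset\Int N$ for all $u\in V$. A point $x\in M_u\cap\Int N$ is a \emph{KKT point} if $d(f_u+\mu\cdot F_u)_x=0$ for some $\mu$ in the limiting normal cone of $K$ at $F_u(x)$.
\end{definition}

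For convex $K$ this is the usual KKT condition. In general it is also called M-stationarity. A feasible interior local minimizer of $f_u+\kappa\rho_u$ is a KKT point with $|\mu|\le\kappa$; see \cite[8.53, 10.1, 10.6]{RW}.

\begin{definition}[Cone-reducible sets]\label{def:red}
A convex set $K$ is \emph{cone-reducible} if each $y\in K$ is the center of a smooth chart of $\R^p$ in which $K=D\times\R^{p-m}$, where $D\subset\R^m$ is a closed convex cone containing no line. The \emph{active part} $G$ of a germ $F\colon(N,x)\to(\R^p,y)$ consists of its first $m$ components in this chart. We write $A=dG_x$.
\end{definition}

Polyhedra, second-order cones, semidefinite cones and their products are cone-reducible; see \cite[Section~3.4.4]{BS}. In the standard case $G$ is the list of active constraints and $\codim K=r$.

Let $C^+$ be the tangent cone of $F^{-1}(K)$ at $x$, and let $L^+=A^{-1}(D)\supset C^+$ be the linearized cone. ACQ means $C^+=L^+$. GCQ means $(C^+)^\circ=(L^+)^\circ$, where $\circ$ denotes the polar. In a chart centered at $x$ we have $G(t\xi)=tA\xi+O(t^2)$, and so
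\begin{equation}\label{eq:lin}
\dist(F(t\xi),K)=O(t^2)\qquad(\xi\in L^+,\ t\downarrow0).
\end{equation}

A property is \emph{generic} if it holds on a residual set in the Whitney $C^\infty$ topology. We fix a Whitney stratification of $K$. We say that $F$ is \emph{transverse to $K$} at a feasible pair $(x,u)$ if, as a map of both variables, it is transverse to the stratum through $F(x,u)$. This is an open condition on the $1$-jet. Generically it holds at all feasible pairs in $\Int N\times U$.

Using charts, we regard $j^2F_u(x)$ as an element of the space $J$ of polynomial maps $\R^n\to\R^p$ of degree at most two. The next lemma is a form of a standard fact on stratifications.

\begin{lemma}\label{lem:closure}
Let $Z\subset J$ be semialgebraic and invariant under changes of source coordinates. For generic $F$, every $(x,u)\in\Int N\times U$ with $j^2F_u(x)\in\overline Z$ is a limit of pairs $(x',u')$ with $j^2F_{u'}(x')\in Z$.
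\end{lemma}

\begin{proof}
Take a finite Whitney stratification of $J$ in which $Z$ is a union of strata. By Thom's transversality theorem, for generic $F$ the map $\phi(x,u)=j^2F_u(x)$ is transverse to all strata, in every chart of a countable atlas.

Suppose $\phi(z_0)\in\overline Z$. By Sard's theorem there are arbitrarily small closed balls $B$ centered at $z_0$ such that $\phi|_{\partial B}$ is also transverse to all strata. Both transversality properties persist for $\phi+a$, with $a$ in a small open ball $E\subset J$ about $0$. Pull back the strata to $\Int B\times E$ and $\partial B\times E$ by $(z,a)\mapsto\phi(z)+a$. This gives a Whitney stratification of $B\times E$, and the projection to $E$ is proper and submersive on each stratum.

By Thom's first isotopy lemma \cite{Ma}, such a projection is locally trivial by stratum-preserving homeomorphisms. Hence every nonempty stratum projects onto $E$. There is $a\in E$ with $\phi(z_0)+a\in Z$. The stratum containing $(z_0,a)$ meets $B\times\{0\}$, so $\phi(B)$ meets $Z$.
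\end{proof}

\section{Definitions and properties of birth points and the index condition}\label{sec:birth}

No genericity is assumed in this section. All germs are taken at interior points of $N$.

\subsection{Birth points}

\begin{definition}[Birth point]
A point $x$ with $F(x)\in K$ is a \emph{birth point} of a germ $F\colon(N,x)\to\R^p$ if there are a unit vector $\lambda$ and constants $C,\gamma>0$ such that
\begin{equation}\label{eq:birth}
\lambda\cdot(F(x')-k)+C|F(x')-k|^2\ \ge\ \gamma|x'-x|^2
\end{equation}
for all $x'$ near $x$ and all $k\in K$.
\end{definition}

It suffices to check \eqref{eq:birth} for $k$ near $F(x)$, since the other $k$ are covered by increasing $C$ and shrinking the neighborhood of $x$. The model is the constraint $|x|^2\le0$. Taking $k=F(x)$ in \eqref{eq:birth} gives
\begin{equation}\label{eq:definite}
d(\lambda\cdot F)_x=0,\qquad \operatorname{Hess}(\lambda\cdot F)_x\text{ is positive definite on }\Ker dF_x .
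\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Being a birth point depends only on the $2$-jet, and is invariant under local diffeomorphisms of $N$ and of the pair $(\R^p,K)$. The corresponding jets form a semialgebraic set $\cB\subset J$.
\item A birth point is isolated in the feasible set.
\item Let $x$ be a birth point of $F_u$, and let the family $F$ be transverse to $K$ at $(x,u)$. Then there are a neighborhood $W$ of $x$ and $e\in\R^b$ such that $M_{u+te}\cap W=\emptyset$ for all small $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $k$ near $F(x)$, changing $F$ by $o(|x'-x|^2)$ changes the left side of \eqref{eq:birth} by $o(|x'-x|^2)$. Semialgebraicity follows from the Tarski--Seidenberg theorem, and invariance in the source is clear. Let $\Xi$ be a local diffeomorphism of the target, and put $z=F(x')-k$ and $z'=\Xi(F(x'))-\Xi(k)$. Then $|z|=O(|z'|)$ and
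\[
z'=d\Xi_{F(x)}z+O\bigl(|z|\,|x'-x|+|z|^2\bigr).
\]
For any $\eta>0$ the error is at most $\eta|x'-x|^2+O(|z|^2)$. So \eqref{eq:birth} holds for $\Xi\circ F$ and $\Xi(K)$, with a positive multiple of $\lambda\circ d\Xi_{F(x)}^{-1}$.

(2) If $x'$ is feasible, take $k=F(x')$ in \eqref{eq:birth}.

(3) Taking $x'=x$ in \eqref{eq:birth} shows that $\lambda$ is orthogonal to the stratum of $K$ at $y=F_u(x)$. By \eqref{eq:definite} and transversality, there is $e$ with $\lambda\cdot\partial_uF(x,u)e>0$. The function
\[
\psi(x',u',k)=\lambda\cdot(F(x',u')-k)+C|F(x',u')-k|^2
\]
therefore has positive derivative in the direction $e$ near $(x,u,y)$. It is nonnegative for $u'=u$ and $k\in K$. Thus $\psi(x',u+te,k)>0$ for $x'$ near $x$, $k\in K$ near $y$ and small $t>0$. If $x'\in M_{u+te}$, the choice $k=F(x',u+te)$ contradicts this.
\end{proof}

The following lemma produces birth points from penalty functions.

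\begin{lemma}\label{lem:key}
Let $F$ and $\varphi$ be smooth on a neighborhood $W$ of $x$, with $\varphi(x)=0$, and put $\rho=\dist(F(\cdot),K)$. Suppose that $x$ minimizes $\rho+\varphi$ on $W$ and that $\delta=\rho(x)>0$. Choose a unit vector $\lambda$ with $F(x)-\delta\lambda\in K$. Then, for every $\eps>0$, $x$ is a birth point of
\[
\widetilde F(x')=F(x')+\bigl(\varphi(x')+\eps|x'-x|^2-\delta\bigr)\lambda .
\]
Every other $x'\in W$ with $\widetilde F(x')\in K$ satisfies $\varphi(x')+\eps|x'-x|^2>\delta$.
\end{lemma}

\begin{proof}
Clearly $\widetilde F(x)\in K$. For $x'\in W$ and $k\in K$, put $s=\delta-\varphi(x')-\eps|x'-x|^2$ and $z=\widetilde F(x')-k$. Then
\begin{equation}\label{eq:key}
|z+s\lambda|=|F(x')-k|\ge\rho(x')\ge\delta-\varphi(x')=s+\eps|x'-x|^2 .
\end{equation}
Near $x$ we have $s\ge\delta/2$. Squaring \eqref{eq:key} and dividing by $2s$ gives $\lambda\cdot z+|z|^2/\delta\ge\eps|x'-x|^2$, which is \eqref{eq:birth}. If $z=0$ and $x'\ne x$, then \eqref{eq:key} gives $|s|>s$, that is, $s<0$.
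\end{proof}

\subsection{An error bound away from birth jets}

\begin{proposition}\label{prop:bound}
Let $x_0\in M_{u_0}$ and $j^2F_{u_0}(x_0)\notin\overline{\cB}$, and fix a chart at $x_0$. There is $C>0$ such that, for all $(x,u,w)$ near $(x_0,u_0,0)$ in $\R^n\times U\times\R^n$, some $x'\in M_u$ in the chart satisfies
\begin{equation}\label{eq:tilt}
w\cdot(x'-x)+|x'-x|^2\le C\rho_u(x).
\end{equation}
\end{proposition}

\begin{proof}
Norm a jet by the sum of the norms of its derivatives of orders $0,1,2$. Choose $\theta>0$ such that no birth jet lies within $4\theta$ of $\sigma=j^2F_{u_0}(x_0)$. Choose $R\le1$ such that $j^2F_u(x')$ lies within $\theta$ of $\sigma$ whenever $|x'-x_0|\le R$ and $|u-u_0|\le R$. Then also $\rho_u(x')\le\theta$.

Put $\eta=\theta/7$. Assume $|x-x_0|\le R/2$, $|u-u_0|\le R$, $|w|\le R/4$ and $\rho_u(x)<\eta R^2/8$. On the ball $|x'-x_0|\le R$, the function
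\[
\varphi(x')=\eta\bigl(w\cdot(x'-x)+|x'-x|^2\bigr)
\]
satisfies $|d\varphi|+\|d^2\varphi\|\le\theta$. Let $x'$ minimize $\rho_u+\varphi$ on this ball. The minimum is at most $\rho_u(x)$, while $\varphi\ge\eta R^2/8$ on the boundary. So $x'$ is an interior point.

If $x'$ were infeasible, Lemma~\ref{lem:key}, applied in the chart to $\varphi-\varphi(x')$, would give a birth jet within $3\theta+2\eps$ of $\sigma$ for every $\eps>0$. Thus $x'\in M_u$, and $\varphi(x')\le\rho_u(x)$ is \eqref{eq:tilt} with $C=1/\eta$.
\end{proof}

For $w=0$, \eqref{eq:tilt} is a square-root error bound. The freedom to choose $w$ gives a linear bound on the loss in a smooth objective.

\begin{corollary}\label{cor:penalty}
Under the same assumption, for every smooth $f$ there is $\kappa>0$ such that $v(u)\le f_u(x)+\kappa\rho_u(x)$ for all $(x,u)$ near $(x_0,u_0)$.
\end{corollary}

\begin{proof}
On the ball used above, $f_u(x')-f_u(x)\le\nabla f_u(x)\cdot(x'-x)+C'|x'-x|^2$ for some $C'>0$. Fix a small $\tau\in(0,1/C']$ and take $w=\tau\nabla f_u(x)$ in \eqref{eq:tilt}. This gives $\tau(f_u(x')-f_u(x))\le C\rho_u(x)$.
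\end{proof}

\subsection{The index condition}

In this subsection $K$ is cone-reducible, and we use the notation of Definition~\ref{def:red}.

\begin{definition}[Index condition]
An \emph{abnormal multiplier} is a vector $\lambda\in D^\circ$ with $\lambda\cdot A=0$. For such $\lambda$, let $H_\lambda$ be the Hessian of $\lambda\cdot G$ at its critical point $x$. The \emph{index condition} holds at $x$ if every nonzero abnormal multiplier satisfies
\[
\ind\bigl(H_\lambda|_{\Ker A}\bigr)\ \ge\ \corank A=m-\rank A,
\]
where $\ind$ is the number of negative eigenvalues.
\end{definition}

In the standard case, MFCQ says that there is no nonzero abnormal multiplier, so it implies the index condition. Since $\dim\Ker A=n-m+\corank A$, the index condition fails exactly when there are an abnormal multiplier $\lambda\neq0$ and a subspace $S$ with
\begin{equation}\label{eq:fail}
S\subset\Ker A,\qquad \dim S=\max\{n-m+1,0\},\qquad H_\lambda|_S\ge0 .
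\end{equation}

\begin{theorem}\label{thm:index}
A germ satisfies the index condition if and only if its $2$-jet is not in $\overline{\cB}$. In this case it satisfies GCQ, and $L^+\ne\{0\}$ provided that $\codim K<n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(1) we may assume $x=0\in\R^n$ and $K=D\times\R^{p-m}$.

\noindent\textbf{Proof of the ``only if'' part.}
Suppose that $0$ is a birth point of germs $F_j$, with unit vectors $\lambda_j$, and that $j^2F_j(0)\to j^2F(0)$. Let $G_j$ be the first $m$ components of $F_j$, and put $A_j=d(G_j)_0$. In \eqref{eq:birth} take $x'=0$ and $k=F_j(0)+te$, with $e\in K$ and $t\downarrow0$. This shows $\lambda_j\in D^\circ\times\{0\}$.

Next let $k$ have first components $G_j(0)$, and the same last $p-m$ components as $F_j(x')$. As in \eqref{eq:definite}, we find that $\lambda_j\cdot A_j=0$ and that the Hessian of $\lambda_j\cdot G_j$ is positive definite on $\Ker A_j$. Since $A_j$ is not onto, $\dim\Ker A_j\ge n-m+1$. Passing to a limit in the sphere and in the Grassmannian gives \eqref{eq:fail}.

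\noindent\textbf{Proof of the ``if'' part.}
Assume \eqref{eq:fail} with $|\lambda|=1$. We make three arbitrarily small changes to $G$.

As $D$ contains no line, the interior of $D^\circ$ is dense in $D^\circ$. After applying a small rotation to both $G$ and $\lambda$, we may assume $\lambda\in\Int D^\circ$. Since $n-\dim S\le m-1$, we can next add a small linear map $\R^n\to\lambda^\perp$, vanishing on $S$, so that $\Ker A=S$. Neither step changes $\lambda\cdot G$. Finally we add $\eps|x'|^2\lambda$.

Now $H_\lambda$ is positive definite on $\Ker A$. So $\lambda\cdot G(x')+C|G(x')|^2\ge\gamma|x'|^2$ near $0$, for suitable $C,\gamma>0$. Since $\lambda\in\Int D^\circ$, we have $-\lambda\cdot k\ge2C|k|^2$ for small $k\in D$. Therefore
\[
\lambda\cdot(G-k)+2C|G-k|^2\ge\lambda\cdot G+2C\bigl(|k|^2+|G-k|^2\bigr)\ge\lambda\cdot G+C|G|^2\ge\gamma|x'|^2 ,
\]
and $0$ is a birth point of the perturbed germ.

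\noindent\textbf{GCQ.}
Let $\zeta\in(C^+)^\circ$ and $\xi\in L^+$, and fix $R>0$. Apply Proposition~\ref{prop:bound} at the point $t\xi$ with $w=-Rt\zeta$, for small $t>0$, and write $x'=tz_t$. By \eqref{eq:lin},
\[
-R\,\zeta\cdot(z_t-\xi)+|z_t-\xi|^2\le C',
\]
where $C'$ depends on neither $R$ nor $t$. So $z_t$ is bounded as $t\downarrow0$, and any limit point $z$ lies in $C^+$. Hence $\zeta\cdot\xi\le\zeta\cdot z+C'/R\le C'/R$. Letting $R\to\infty$ gives $\zeta\in(L^+)^\circ$.

\noindent\textbf{The linearized cone.}
We may assume $\Ker A=\{0\}$. The index condition then excludes nonzero abnormal multipliers, so the convex cone $\operatorname{Im}A-D$ is all of $\R^m$. Consequently $\operatorname{Im}A$ meets the relative interior of $D$. Thus $L^+$ has nonempty interior in $A^{-1}(\operatorname{span}D)$, whose dimension is at least $n-\codim K>0$.
\end{proof}

\begin{corollary}\label{cor:stable}
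Suppose $m\le n$. A germ satisfies the index condition if and only if GCQ holds for all feasible germs whose $2$-jets are sufficiently close to its own.
\end{corollary}

\begin{proof}
The complement of $\overline\cB$ is open, which gives one direction. For the other, the birth germs constructed above have $C^+=\{0\}$ and $L^+\supset S\ne\{0\}$, so they violate GCQ.
\end{proof}

\section{Verification of constraint qualifications for generic families}\label{sec:generic}

The number $b$ of parameters is arbitrary throughout this section.

\subsection{GCQ and continuity of feasible sets}

\begin{theorem}\label{thm:GCQ}
For generic $F$ and every open set $O\subset\Int N\times U$, the following conditions are equivalent, when each is required at all $(x,u)\in O$ with $x\in M_u$.
\begin{enumerate}
\item[(a)] $\dist(x,M_{u'})\to0$ as $u'\to u$.
\item[(b)] There is $C$ with $\dist(x',M_{u'})\le C\rho_{u'}(x')^{1/2}$ for all $(x',u')$ near $(x,u)$.
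\item[(c)] $j^2F_u(x)\notin\overline\cB$.
\end{enumerate}
If $K$ is cone-reducible and $\codim K<n$, the following can be added to the list.
\begin{enumerate}
\item[(d)] $F_u$ satisfies the index condition at $x$.
\item[(e)] $F_u$ satisfies GCQ at $x$, and $L^+\neq\{0\}$.
\item[(f)] $x$ is not isolated in $M_u$.
\end{enumerate}
For any $K$, if $O=\Int N\times V$ with $V$ admissible, then (a)--(c) are also equivalent to each of the following.
\begin{enumerate}
\item[(g)] $v$ is continuous on $V$ for every smooth $f$.
\item[(h)] $v$ is locally Lipschitz on $V$ for every smooth $f$.
\end{enumerate}
\end{theorem}

If $p\le n$ and $\codim K<n$, the clause $L^+\ne\{0\}$ is automatic: either $A$ has a kernel, or it is invertible and $D\neq\{0\}$.

\begin{proof}
Let $F$ be transverse to $K$ and satisfy Lemma~\ref{lem:closure} for $Z=\cB$. Proposition~\ref{prop:bound} with $w=0$ gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is clear. Theorem~\ref{thm:index} gives (c)$\Leftrightarrow$(d)$\Rightarrow$(e). At an isolated point $C^+=\{0\}$, so GCQ forces $L^+=\{0\}$. Hence (e)$\Rightarrow$(f).

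Suppose that (c) fails somewhere in $O$. By Lemma~\ref{lem:closure}, $O$ contains a pair $(x,u)$ such that $x$ is a birth point of $F_u$. By Lemma~\ref{lem:basic}, both (a) and (f) fail there.

Now let $O=\Int N\times V$. Assume (c) and fix $u_0\in V$. Cover the compact set $M_{u_0}$ by finitely many of the neighborhoods in Corollary~\ref{cor:penalty}. They also cover $M_u$ for $u$ near $u_0$. If $u,u'$ are near $u_0$ and $x$ is optimal for $u$, then
\[
v(u')\le f_{u'}(x)+\kappa\rho_{u'}(x)\le v(u)+C|u'-u|,
\]
with uniform constants. This proves (h), which implies (g). Finally, (g) for the objective $|\cdot-x|^2$ gives (a).
\end{proof}

\subsection{ACQ and linear error bounds}

Here we consider the standard case $F=(g,h)$. For an abnormal multiplier $\lambda$ at $x$, let $T_\lambda$ be the common kernel of $dh_x$ and of those $d(g_i)_x$ with $\lambda_i>0$. The identity $\lambda\cdot A=0$ implies $L^+\subset T_\lambda$. Moreover $\lambda\cdot G\le0$ on the feasible set, so $H_\lambda\le0$ on $C^+$. Therefore
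\begin{equation}\label{eq:noACQ}
H_\lambda(\xi,\xi)>0\text{ for some }\xi\in L^+\quad\Longrightarrow\quad\text{ACQ fails at }x.
\end{equation}

\begin{theorem}\label{thm:ACQ}
For generic $F$ and every open set $O\subset\Int N\times U$, the following conditions are equivalent, when each is required at all $(x,u)\in O$ with $x\in M_u$.
\begin{enumerate}
\item[(a)] $F_u$ satisfies ACQ at $x$.
\item[(b)] $H_\lambda$ is negative definite on $T_\lambda$ for every nonzero abnormal multiplier $\lambda$.
\item[(c)] There is $C$ with $\dist(x',M_u)\le C\rho_u(x')$ for all $x'$ near $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \cite[Corollary~1]{GK}, the bound (c) holds if $H_\lambda(\xi,\xi)<0$ for all nonzero abnormal multipliers $\lambda$ and all nonzero $\xi\in L^+$. Thus (b)$\Rightarrow$(c). The implication (c)$\Rightarrow$(a) follows from \eqref{eq:lin}.

Let $Z\subset J$ be the semialgebraic set of feasible jets having an abnormal multiplier as in \eqref{eq:noACQ}, and let $F$ satisfy Lemma~\ref{lem:closure} for $Z$. Suppose $\lambda\ne0$ and $H_\lambda(\xi,\xi)\ge0$ for some nonzero $\xi\in T_\lambda$. Subtract $\eps$ from each active $g_i$ with $\lambda_i=0$, which makes $L^+=T_\lambda$, and add $\eps|x'-x|^2\lambda$ to $G$. The new jet lies in $Z$, so the original one lies in $\overline Z$. By Lemma~\ref{lem:closure} and \eqref{eq:noACQ}, ACQ fails somewhere in $O$.
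\end{proof}

\subsection{The KKT condition and continuity of the optimal value}

Conditions (g) and (h) of Theorem~\ref{thm:GCQ} involve all objectives at once. For a generic pair $(f,F)$, the continuity of its own optimal value is enough, even if the feasible set is discontinuous elsewhere.

\begin{theorem}\label{thm:value}
Let $K\subset\R^p$ be any nonempty closed semialgebraic set. For a generic pair $(f,F)$ and every admissible open set $V\subset U$, the following are equivalent.
\begin{enumerate}
\item[(a)] $v$ is continuous on $V$.
\item[(b)] $v$ is locally Lipschitz on $V$.
\item[(c)] For each $u_0\in V$ there is $\kappa>0$ such that, for all $u$ near $u_0$, every minimizer of $f_u+\kappa\rho_u$ on $N$ is feasible.
\end{enumerate}
They imply the following condition, and are equivalent to it if $p\le n$.
\begin{enumerate}
\item[(d)] For every $u\in V$, every global minimizer of $f_u$ on $M_u$ is a KKT point.
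\end{enumerate}
If $N$ is semialgebraic and $\ell\ge2$, the same holds for almost every polynomial pair $(f,F)$ of degree at most $\ell$.
\end{theorem}

We first show that a birth at a minimizer causes a jump that no small perturbation removes. For an open ball $B\subset U$, consider the pairs $(f,F)$ such that
\begin{itemize}
\item $v\colon B\to\R\cup\{\infty\}$ is not continuous, and
\item if $p\le n$, then for some $u\in B$ some global minimizer is not a KKT point.
\end{itemize}
Let $\cJ(B)$ be the interior of this set of pairs.

\begin{lemma}\label{lem:jump}
Let $u\in B$. Suppose that $x$ is a birth point of $F_u$, that it is the only minimizer of $f_u$ on $M_u$, and that $F$ is transverse to $K$ at $(x,u)$. If $p\le n$, suppose also that $\rank d(f_u,F_u)_x\ge p$. Then $(f,F)\in\cJ(B)$.
\end{lemma}

\begin{proof}
The set $M_u\setminus\{x\}$ is compact, so there is $\alpha>f_u(x)$ with $f_u>\alpha$ on it. By compactness and Lemma~\ref{lem:basic}(3), we can choose a compact neighborhood $W\subset\Int N$ of $x$, and then an open ball $B_0\ni u$ with $\overline{B_0}\subset B$, such that:
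\begin{enumerate}
\item[(i)] for $u'\in\overline{B_0}$, we have $f_{u'}<\alpha$ on $W$ and $f_{u'}>\alpha$ on $M_{u'}\setminus\Int W$;
\item[(ii)] if $p\le n$, the rank condition holds on $W\times\overline{B_0}$;
\item[(iii)] $M_{u'}\cap W$ is empty for some $u'\in B_0$;
\item[(iv)] $M_{u'}\cap W$ is nonempty for some $u'\in B_0$.
\end{enumerate}
These properties persist under perturbations that are $C^1$-small on $N\times\overline{B_0}$: the first three by compactness, and the last by transversality.

Consider any pair satisfying (i)--(iv). On $B_0$ its value function omits $\alpha$ and takes values on both sides of $\alpha$. So it is not continuous.

The set $\{u'\in B_0\mid M_{u'}\cap W\neq\emptyset\}$ is closed in $B_0$, nonempty and proper. Hence it contains one of its boundary points $u^*$. By (i), a global minimizer $x^*$ for $u^*$ lies in $\Int W$. The differential of $F_{u^*}$ at $x^*$ has rank less than $p$, since otherwise the implicit function theorem would make $u^*$ an interior point. If $p\le n$, then (ii) shows that $d(f_{u^*})_{x^*}$ is not a linear combination of the differentials of the constraints. So $x^*$ is not a KKT point.
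\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The boundary of an open set is nowhere dense. So, generically, $F$ is transverse to $K$ and $(f,F)$ lies on the boundary of no $\cJ(B)$, where $B$ runs over the balls with rational center and radius. Fix such a pair.

Under (c) we have $v(u)=\min_N(f_u+\kappa\rho_u)$ near $u_0$. This gives (b), and hence (a). It also shows that every constrained minimizer minimizes the penalty function, which gives (d).

Suppose that (c) fails at $u_0$, and take a rational ball $B$ with $u_0\in B\subset V$. We show that $(f,F)\in\overline{\cJ(B)}$. By the choice of the pair it then lies in $\cJ(B)$. So (a) fails, and (d) fails if $p\le n$.

\noindent\textbf{Creating a birth at a minimizer.}
There are $u_j\to u_0$ and minimizers $x_j$ of $f_{u_j}+j\rho_{u_j}$ on $N$ with $\delta_j=\rho_{u_j}(x_j)>0$. Comparison with a point $\bar x\in M_{u_0}$ gives $\delta_j\le\rho_{u_j}(\bar x)+O(1/j)\to0$. Along a subsequence, $x_j\to x_0\in M_{u_0}\subset\Int N$.

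Apply Lemma~\ref{lem:key} to $F_{u_j}$ on $W=N$, with
\[
\varphi_j=\frac{f_{u_j}-f_{u_j}(x_j)}{j},\qquad \eps_j=\frac{\delta_j}{(\operatorname{diam}N)^2},
\]
and let $\lambda_j$ be the unit vector chosen there. Fix a smooth compactly supported function $\beta$ on $U$ that equals $1$ near $u_0$, and put
\[
F^j(x,u)=F(x,u)+\beta(u)\bigl(\varphi_j(x)+\eps_j|x-x_j|^2-\delta_j\bigr)\lambda_j .
\]
Then $F^j\to F$ in the Whitney topology. For large $j$, $x_j$ is a birth point of $F^j_{u_j}$, and $\varphi_j>0$ at all its other feasible points. So $x_j$ is the only global minimizer. Also $F^j$ is transverse to $K$ at $(x_j,u_j)$, because its $1$-jet there tends to that of $F$ at $(x_0,u_0)$. If $p>n$, Lemma~\ref{lem:jump} gives $(f,F^j)\in\cJ(B)$, as required.

\noindent\textbf{The rank condition.}
Let $p\le n$ and fix a large $j$. By \eqref{eq:definite}, the differential of $F^j_{u_j}$ at $x_j$ maps into $\lambda_j^\perp$. Add $\beta(u)E(x-x_j)$ to $F^j$, where $E$ is an arbitrarily small linear map into $\lambda_j^\perp$, so that this differential has rank $p-1$. Since $p-1<n$, the rank condition can then be achieved by adding to $f$ an arbitrarily small linear function of $x$, multiplied by $\beta$.

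Put $z=F^j_{u_j}(x)-k$ and $z'=z+E(x-x_j)$. Then $\lambda_j\cdot z'=\lambda_j\cdot z$, and \eqref{eq:birth} gives
\[
\lambda_j\cdot z'+2C|z'|^2\ge\bigl(\gamma-2C\|E\|^2\bigr)|x-x_j|^2
\]
on a neighborhood of $x_j$ that does not depend on $E$. So $x_j$ remains a birth point, and the only feasible point in that neighborhood. By compactness, the feasible points outside it still have larger objective values. Transversality also persists. By Lemma~\ref{lem:jump}, $(f,F^j)\in\overline{\cJ(B)}$, and hence $(f,F)\in\overline{\cJ(B)}$.

\noindent\textbf{Polynomial pairs.}
With $\beta=1$, all the perturbations above have degree at most $\ell$. So the argument applies in the space of such pairs, with $\cJ(B)$ defined in that space. The sets $\cJ(B)$ are now semialgebraic, so their boundaries have measure zero. Transversality holds for almost every pair by Sard's theorem.
\end{proof}

\section{Verification of constraint qualifications for random families}\label{sec:random}

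We now show that the equivalent properties of Theorem~\ref{thm:GCQ} are typical in high dimension, long after the stronger CQs have failed.

Consider the standard case on $N=S^n$, and fix a degree $\ell\ge2$. A \emph{Kostlan polynomial} is a centered Gaussian homogeneous polynomial on $\R^{n+1}$ with covariance $(x\cdot x')^\ell$. Let $P^0,\dots,P^b\colon\R^{n+1}\to\R^p$ have independent Kostlan components, and put
\[
P_a=\sum_{j=0}^ba_jP^j\quad(a\in\R^{b+1}),\qquad F_u=P_{(1,u)}|_{S^n}\quad(u\in\R^b).
\]

\begin{theorem}\label{thm:random}
Fix $0<\eps<1/4$. Let $q,r,b$ depend on $n$, with $b\ge1$ and $1\le p=q+r=o(n)$. There is $c>0$ such that the following hold for large $n$.
\begin{enumerate}
\item Let $b\le(1/4-\eps)n^2$. With probability at least $1-e^{-cn^2}$, every $M_u$ is nonempty and the index condition holds at all its points. In particular, GCQ holds everywhere, and $v$ is locally Lipschitz on $\R^b$ for every smooth $f$.
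\item In the same range, with probability at least $1-(p+3)/b-e^{-cn^2}$, ACQ fails at some feasible pair, and hence so do MFCQ and LICQ.
\item Let $b\ge(1/4+\eps)n^2$ and fix $x_0\in S^n$. With probability at least $1-e^{-cn^2}$, there is $u$ such that $x_0\in M_u$ violates GCQ. Moreover, $v$ is discontinuous at this $u$ for every objective $f=f(x)$ whose only minimizer on $S^n$ is $x_0$.
\end{enumerate}
\end{theorem}

We need two standard facts and two lemmas. Call an event \emph{negligible} if its probability is at most $e^{-cn^2}$ for some $c>0$ and all large $n$. Give the space $\Sym_n$ of symmetric matrices the Frobenius norm, and put $\Delta=\dim\Sym_n=n(n+1)/2$.

First, for unit vectors $x\in\R^{n+1}$ and $\lambda\in\R^p$, the linear map
\[
\Gamma_{x,\lambda}\colon\R^{b+1}\to\Sym_n,\qquad a\mapsto\frac{\nabla^2(\lambda\cdot P_a)(x)|_{x^\perp}}{\sqrt{2\ell(\ell-1)}}
\]
is a standard Gaussian matrix, independent of the $1$-jets of the $P^j$ at $x$. This can be read off from the coefficients when $x$ is a coordinate vector, and follows in general by orthogonal invariance.

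Second, let $T$ be a closed subset of a unit sphere, and let $\omega(T)=\E\max_{t\in T}Y\cdot t$, with $Y$ standard Gaussian. Gordon's inequality (\cite{Go}; see \cite[Section~3]{CRPW}) states that a standard Gaussian matrix $\Gamma$ with $k$ rows satisfies
\begin{equation}\label{eq:gordon}
\mathbb P\Bigl(\min_{t\in T}|\Gamma t|\le\sqrt{k-1}-\omega(T)-s\Bigr)\le e^{-s^2/2}\qquad(s>0).
\end{equation}
In particular, if $\sqrt{k-1}-\omega(T)$ is at least a positive multiple of $n$, then the event that a uniformly random subspace of codimension $k$ meets $T$ is negligible.

\begin{lemma}\label{lem:eigen}
Let $b\le(1/4-\eps)n^2$. Outside a negligible event, $\Gamma_{x,\lambda}(a)$ has at least $p$ negative eigenvalues for all unit vectors $x,\lambda,a$.
\end{lemma}

\begin{proof}
Let $T_0$ be the set of unit matrices with fewer than $p$ negative eigenvalues. For $X\in T_0$ and $Y\in\Sym_n$, splitting $X$ into its positive and negative parts gives
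\[
\langle Y,X\rangle\le|Y_+|+\sqrt p\,\|Y\|_{\rm op}.
\]
For standard Gaussian $Y$ we have $\E|Y_+|^2=\Delta/2$ by symmetry, and $\E\|Y\|_{\rm op}=O(\sqrt n)$. So $\omega(T_0)\le(1/2+o(1))n$. The set $T$ of unit matrices within $1/n$ of $T_0$ satisfies $\omega(T)\le\omega(T_0)+1$.

Fix $(x,\lambda)$. The image of $\Gamma_{x,\lambda}$ is a uniformly random subspace of codimension $\Delta-b-1\ge(1/4+\eps)n^2$. Outside a negligible event it misses $T$. By \eqref{eq:gordon} for the whole sphere $S^b$, we may also assume $|\Gamma_{x,\lambda}(a)|\ge1$ for all unit $a$.

A unit matrix $X\notin T$ has distance at least $1/(2n)$ from the cone over $T_0$. If $\mu<0$ is its $p$-th smallest eigenvalue, then $X-\mu I$ lies in this cone, so $\sqrt n\,|\mu|\ge1/(2n)$. Thus, for all unit $a$, the matrix $\Gamma_{x,\lambda}(a)$ has $p$ eigenvalues that are at most $-n^{-2}$.

It remains to vary $(x,\lambda)$. Extend $\Gamma_{x,\lambda}(a)$ by zero on $\R x$, so that all these matrices act on $\R^{n+1}$. Outside a negligible event, the polynomially many coefficients of the $P^j$ are bounded by $n$. Then $(x,\lambda)\mapsto\Gamma_{x,\lambda}(a)$ is $n^C$-Lipschitz, uniformly in unit $a$, where $C$ depends only on $\ell$. The set $S^n\times S^{p-1}$ has a net of mesh $n^{-C-3}$ with $e^{O(n\log n)}$ points. A union bound over this net and Weyl's inequality finish the proof.
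\end{proof}

\begin{lemma}\label{lem:second}
Let $n\ge2$ and $b>p+3$. With probability at least $1-(p+3)/b$, there is $(x,u)$ such that $F_u(x)=0$ and $x$ is a critical point of the first component of $F_u$.
\end{lemma}

\begin{proof}
We use the second moment method. For $z=(x,a)\in S^n\times S^b$, the vector
\[
\Phi(z)=\bigl(P_a(x),\ \ell^{-1/2}d(P_{a,1})_x|_{x^\perp}\bigr)
\]
is standard Gaussian of dimension $k=p+n$. Here $P_{a,1}$ is the first component of $P_a$. We need a zero of $\Phi$ with $a_0\ne0$.

Let $z'=(x',a')$, $s=x\cdot x'$ and $t=a\cdot a'$, with $|s|,|t|<1$. Differentiating the covariance $t(x\cdot x')^\ell$ shows that the cross-covariance of $\Phi(z)$ and $\Phi(z')$ is block diagonal. The derivatives along $\{x,x'\}^\perp$ give the block $ts^{\ell-1}I_{n-1}$. The other block has size $p+1$. It is $t$ times a cross-covariance of standard Gaussian vectors, so its norm is at most $|t|$. Hence the joint density of $\Phi(z),\Phi(z')$ is bounded by
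\[
(2\pi)^{-k}(1-t^2s^2)^{-(n-1)/2}(1-t^2)^{-(p+1)/2}.
\]

We average this over independent uniform $z,z'$. The volume formula for an ellipsoid in $\R^{n+1}$ gives $\E_s(1-t^2s^2)^{-(n+1)/2}=(1-t^2)^{-1/2}$. The density of $t$ is proportional to $(1-t^2)^{(b-2)/2}$. Also $\int_{-1}^1(1-t^2)^{(j-2)/2}dt=\sqrt{2\pi}/\nu_j$, where $\nu_j\in[\sqrt{j-1},\sqrt j]$ is the mean length of a standard Gaussian vector in $\R^j$. So the average is at most $(2\pi)^{-k}\mathcal E$, where
\[
\mathcal E=\E_t(1-t^2)^{-(p+2)/2}=\frac{\nu_b}{\nu_{b-p-2}}\le\Bigl(1-\frac{p+3}{b}\Bigr)^{-1/2}.
\]

Let $Q_\eta=\{z\mid|a_0|\ge\eta\}$, with normalized measure $m_\eta$. Let $Z_\delta$ be the normalized measure of $\{z\in Q_\eta\mid|\Phi(z)|\le\delta\}$, and let $V_\delta$ be the volume of the $\delta$-ball in $\R^k$. As $\delta\to0$,
\[
\E Z_\delta=(1+o(1))\,m_\eta(2\pi)^{-k/2}V_\delta,\qquad \E Z_\delta^2\le(2\pi)^{-k}\mathcal E\,V_\delta^2 .
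\]
By the Cauchy--Schwarz inequality, $\mathbb P(\min_{Q_\eta}|\Phi|\le\delta)\ge(1-o(1))m_\eta^2/\mathcal E$. Since $Q_\eta$ is compact, $\Phi$ has a zero in it with probability at least $m_\eta^2/\mathcal E$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The Hessian of $\lambda\cdot F_u$ on the sphere is
\begin{equation}\label{eq:sphere}
\sqrt{2\ell(\ell-1)}\;\Gamma_{x,\lambda}(1,u)-\ell\,\bigl(\lambda\cdot F_u(x)\bigr)I .
\end{equation}

\noindent\textbf{Proof of (1).}
Assume the conclusion of Lemma~\ref{lem:eigen}. For a unit abnormal multiplier $\lambda$ we have $\lambda\cdot F_u(x)=0$, so $H_\lambda$ has index at least $p\ge m$. Its restriction to $\Ker A$ has index at least $m-\rank A$. This is the index condition.

Suppose $M_u=\emptyset$. Apply Lemma~\ref{lem:key} with $\varphi=0$ at a minimizer $x$ of $\rho_u$, use \eqref{eq:definite}, and let the $\eps$ of that lemma tend to zero. We find that \eqref{eq:sphere} is positive semidefinite on $\Ker d(F_u)_x$, which has codimension less than $p$. Since $K$ is a cone, $\lambda\cdot F_u(x)=\rho_u(x)>0$. So $\Gamma_{x,\lambda}(1,u)$ has fewer than $p$ negative eigenvalues, a contradiction.

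The remaining claims follow from Theorem~\ref{thm:index} and the implication (c)$\Rightarrow$(h) of Theorem~\ref{thm:GCQ}, whose proof did not use genericity.

\noindent\textbf{Proof of (2).}
At the pair given by Lemma~\ref{lem:second}, the first coordinate vector $e_1$ is an abnormal multiplier. By Lemma~\ref{lem:eigen} applied to $-e_1$, the form $H_{e_1}$ has at least $p$ positive eigenvalues. So it is positive somewhere on $\Ker A\subset L^+$, and \eqref{eq:noACQ} applies.

\noindent\textbf{Proof of (3).}
Almost surely, the linear map sending $u$ to the $1$-jet of $P_{(0,u)}|_{S^n}$ at $x_0$ is onto $\R^{p(n+1)}$. Its kernel $U_0$ has dimension $b'=b-p(n+1)\ge(1/4+\eps/2)n^2$. Conditionally on the $1$-jets, the subspace $E=\Gamma_{x_0,e_1}(\{0\}\times U_0)$ is either all of $\Sym_n$ or uniformly random of dimension $b'$.

If $E$ contains no positive definite matrix, then by separation $E^\perp$ contains a unit positive semidefinite matrix. The set of these matrices has $\omega\le\sqrt{\Delta/2}$, and $E^\perp$ has codimension $b'$. By \eqref{eq:gordon}, this event is negligible.

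Outside it, choose $u''\in U_0$ with $\Gamma_{x_0,e_1}(0,u'')$ positive definite, and $u'$ with $j^1F_{u'}(x_0)=0$. For $u=u'+tu''$ with $t$ large, the $1$-jet of $F_u$ at $x_0$ vanishes and its first component has positive definite Hessian. Since $k_1\le0$ for all $k\in K$, the point $x_0$ is a birth point with $\lambda=e_1$. Here $C^+=\{0\}$ and $L^+=T_{x_0}S^n$, so GCQ fails.

Finally, $\partial_uF(x_0,u)$ is onto. By Lemma~\ref{lem:basic}(3), there are parameters arbitrarily close to $u$ whose feasible sets avoid a fixed neighborhood of $x_0$. This gives the discontinuity of $v$.
\end{proof}

\appendix

\section{Examples showing that the hypotheses are needed}

\begin{example}[Continuous but not Lipschitz]
Minimize $x\in[-2,2]$ subject to $x^3+\eps x=u$, for $|u|<1$. For $\eps=0$ the value $u^{1/3}$ is continuous but not Lipschitz, so genericity cannot be dropped from Theorem~\ref{thm:value}. The value is smooth for $\eps>0$, and it jumps for small $\eps<0$.
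\end{example}

\begin{example}[Index condition but not ACQ]
The equation $x_1^2-x_2^2=u$ satisfies the index condition everywhere. It violates ACQ at $x=0$, $u=0$. Since $\dist(0,M_u)=|u|^{1/2}$, the exponent in Theorem~\ref{thm:GCQ}(b) is optimal. The objective $|x|$ shows that Corollary~\ref{cor:penalty} does not extend to Lipschitz objectives.
\end{example}

\begin{example}[GCQ but not the index condition]
The germ $g=(x_1,\ x_1x_2+x_2^3+x_3^2)$ is of type $(4,3)$ in \cite{HHT2}, where it is shown to satisfy GCQ. The multiplier $(0,1)$ has index zero on $\Ker A$. So Theorem~\ref{thm:GCQ} has no pointwise version. The theorem does show that, in a generic family containing this germ, GCQ fails at arbitrarily close pairs $(x,u)$.
\end{example}

\begin{example}[GCQ but not continuity]
For $n=1$, the inequalities $x\le u$ and $-x\le u$ satisfy ACQ at every feasible point, yet the feasible set disappears for $u<0$. At $u=0$ we have $L^+=\{0\}$. This local behavior survives small perturbations. It explains the clause $L^+\ne\{0\}$ in Theorem~\ref{thm:GCQ}(e), and the condition $p\le n$ in Theorem~\ref{thm:value}.
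\end{example}

\end{document}
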